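# Log-periodogram regression under a covariance definition of long-range dependence

Claude

*Autonomous unpublished manuscript*

## Summary

Plug-in bandwidths for long-range dependent errors are derived from a condition on the autocovariances, $\gamma(k)\sim Ck^{-\alpha}$, whereas $\alpha$ is usually estimated from the periodogram. We ask whether the covariance condition justifies this. For Gaussian errors, with the number of frequencies proportional to a power of the sample size, we find the exact order of the covariance remainder below which log-periodogram regression is always consistent. No spectral density is assumed. The order is logarithmic if $\alpha\ge\frac12$ and polynomial if $\alpha<\frac12$. In the latter case, with the usual square-root rule for the number of frequencies, the estimator can converge to any value between those for a unit root and for white noise. The local Whittle estimator, by contrast, is consistent for every Gaussian process obeying the covariance condition. Consequences for bandwidth selection are given.

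*Some key words:* Leakage; Local Whittle estimator; Long memory; Plug-in method.

## 1. Introduction

Let observations be generated by

$$x_t=g\Big(\frac{t-\frac12}{n}\Big)+\varepsilon_t\quad(t=1,\dots,n),$$

and let the trend be estimated, with kernel $K$ and bandwidth $h$, by

$$\hat g_h(x)=h^{-1}\sum_{t=1}^n x_t\int_{(t-1)/n}^{t/n}K\Big(\frac{x-u}{h}\Big)\,du.\tag{1}$$

The errors are stationary, with autocovariances

$$\gamma(k)=Ck^{-\alpha}\{1+r(k)\}\quad(k\ge1),\qquad r(k)\to0,\tag{2}$$

where $C>0$ and $0<\alpha<1$. Condition (2) determines the asymptotically optimal bandwidth (Hall & Hart, 1990). Ray & Tsay (1997) estimate its two parameters by the log-periodogram regression of Geweke & Porter-Hudak (1983). Their Proposition 1 asserts consistency when the errors satisfy only (2), strict stationarity and the existence of moments.

The theory of that regression, however, starts from the spectrum. Robinson (1995a), Giraitis, Robinson & Samarov (1997) and Hurvich, Deo & Brodsky (1998) assume a spectral density that is close to a power function near zero. Soulier (2009) permits a normalised slowly varying factor. Results for the local Whittle estimator also assume a spectral power law (Robinson, 1995b; Dalla, Giraitis & Hidalgo, 2006), as do results allowing a trend (Robinson, 1997; Hurvich, Lang & Soulier, 2005).

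It is known that (2) does not imply such a law (Gubner, 2005; Pipiras & Taqqu, 2017, Ch. 2). This leaves the statistical question open, because the regression averages over many frequencies and might be indifferent to an irregular spectrum. We know of no earlier study of that question.

Here we determine how small $r(k)$ must be to guarantee consistency for Gaussian errors. Condition (2) alone is insufficient for every $\alpha$, but it is sufficient for the local Whittle estimator. The two methods therefore differ in validity as well as in efficiency.

Section 2 defines the estimators, and §3 states the main results for observed errors. Section 4 describes the counterexamples. Section 5 treats bandwidths and kernel residuals. The Appendix contains the proofs.

## 2. Estimation of the bandwidth parameters

### 2·1. *The optimal bandwidth*

The spectral density conventionally associated with (2) is

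$$f_0(\omega)=c|\omega|^{\alpha-1}\quad(|\omega|\le\pi),\qquad C=2c\,\Gamma(\alpha)\cos(\pi\alpha/2).\tag{3}$$

Let $K$ be a Lipschitz continuous symmetric probability density with support $[-1,1]$. Let $v$ be the weight function in the mean integrated squared error, and suppose that $g''$ is continuous and $\int v(g'')^2>0$. The bandwidth of Hall & Hart (1990) is then $h_{\rm opt}=H_n(\alpha,c)$, where

$$H_n(\alpha,c)=\{cD(\alpha)n^{-\alpha}\}^{1/(4+\alpha)},$$

$$D(\alpha)=\frac{2\alpha\Gamma(\alpha)\cos(\pi\alpha/2)\int v\,\iint|x-y|^{-\alpha}K(x)K(y)\,dx\,dy}{\{\int x^2K(x)\,dx\}^2\int v(g'')^2}.$$

We use only the fact that $D$ is positive and continuous on $(0,1)$.

### 2·2. *Two estimators*

Put

$$\omega_j=2\pi j/n,\qquad w_j=(2\pi n)^{-1/2}\sum_{t=1}^n\varepsilon_te^{it\omega_j},\qquad I_j=|w_j|^2,$$

and let $\gamma_*$ be Euler's constant. Regress $\log I_j+\gamma_*$ on $\log\omega_j$ by least squares over $L<j\le M$. The slope is $\hat\alpha-1$ and the intercept is $\log\hat c$.

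The local Whittle estimator $\tilde\alpha$ (Künsch, 1987; Robinson, 1995b) minimises

$$R(a)=\log\Big\{\sum_{j=1}^M(j/M)^{1-a}I_j\Big\}-\frac{1-a}{M}\sum_{j=1}^M\log(j/M)$$

over $0\le a\le1$. The corresponding estimator of $c$ is $\tilde c=M^{-1}\sum_{j=1}^M\omega_j^{1-\tilde\alpha}I_j$.

## 3. Asymptotic results

We make two assumptions.

*Assumption* 1. The errors form a stationary Gaussian process with mean zero and autocovariances (2).

*Assumption* 2. We have $M=[bn^\lambda]$, where $b>0$ and $0<\lambda<1$, and $L\ge0$ is nonrandom with $L/M\to0$.

For $k\ge2$ define

$$\rho(k)=\begin{cases}k^{-\lambda(1/2-\alpha)}&(0<\alpha<\tfrac12),\\ (\log k)^{-1}&(\alpha=\tfrac12),\\ (\log k)^{-(1-\alpha)}&(\tfrac12<\alpha<1).\end{cases}$$

**Theorem 1.** *Fix $\alpha$ and $C$, and let Assumption 2 hold.*

(i) *If Assumption 1 holds with $r(k)=o\{\rho(k)\}$, then $\hat\alpha\to\alpha$ in probability.*

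(ii) *There are a process satisfying Assumption 1 with $r(k)=O\{\rho(k)\}$ and a number $\delta>0$ such that $\limsup_n{\rm pr}(\hat\alpha<\alpha-\delta)=1$.*

*Remark.* Suppose that $r(k)=O(k^{-\beta})$. The direct route to the spectral theory is to require the remainder in (2) to be absolutely summable, which calls for $\beta>1-\alpha$. Theorem 1 needs only $\beta>\max\{0,\lambda(\frac12-\alpha)\}$.

For $\alpha\ge\frac12$ we establish failure along a subsequence of sample sizes. For $\alpha<\frac12$ the estimator can converge to a wrong value.

**Theorem 2.** *Fix $\alpha<\frac12$ and $C$, and let Assumption 2 hold.*

(i) *Let $\alpha-1/(1-\lambda)<\alpha'<\alpha$. There is a process satisfying Assumption 1, with $r(k)=O\{\rho(k)\}$ and with spectral density between two positive multiples of $f_0$, for which $\hat\alpha\to\alpha'$ in probability.*

(ii) *Let $\alpha<\alpha'<\alpha+\lambda/(1-\lambda)$, $\alpha'\le1$ and $c'>0$. There is a process satisfying Assumption 1, with $r(k)=O(k^{-\beta})$ for some $\beta>0$, for which $\hat\alpha-\alpha'$ and $\hat c-c'$ are $O_p(n^{-\eta})$ for some $\eta>0$.*

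With $M=[n^{1/2}]$, every limit in $(\alpha-2,1]$ thus occurs. In terms of the differencing parameter $d=(1-\alpha)/2$, a series with any given $d\in(\frac14,\frac12)$ can produce estimates converging to any point of $[0,1]$.

**Theorem 3.** *Under Assumptions 1 and 2, $\tilde\alpha\to\alpha$ in probability and $\log\tilde c=o_p(\log n)$. The same holds if the errors are replaced by any residuals satisfying*

$$n^{-1}\sum_t(\hat\varepsilon_t-\varepsilon_t)^2=o_p\{(M/n)^\alpha\}.$$

## 4. Some examples

The following comments explain the constructions and are not used in the proofs.

Condition (2) controls arithmetic averages of the spectrum, on which $\tilde\alpha$ depends. The regression depends on geometric averages. The role of $\alpha=\frac12$ can be seen by using (3) with a complex exponent $s=\alpha+iy$. As $|y|\to\infty$,

$$|\Gamma(s)\cos(\pi s/2)|\sim(\pi/2)^{1/2}|y|^{\alpha-1/2}.$$

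Hence, when $\alpha<\frac12$, rapid oscillations of the spectrum have little effect on the covariances. The same boundary appears in classical constructions of singular measures with small Fourier coefficients; see Körner (1977).

A simple example is

$$f(\omega)=c|\omega|^{\alpha-1}\{1+\tfrac12\cos(1/\omega)\}\qquad(\alpha<\tfrac12).\tag{4}$$

It satisfies (2), but with $M=[n^{1/2}]$ the estimator converges to a constant below $\alpha$. The periodogram partly resolves the oscillations at the top of the regression band and averages them out at the bottom, which tilts the fitted line. Theorem 2(i) amplifies this effect. In Theorem 2(ii) the long memory is confined to intervals that contain a vanishing proportion of the Fourier frequencies.

For $\alpha\ge\frac12$ we cut deep notches in the spectrum. They affect a proportion of order $1/\log n$ of the ordinates, but lower their logarithms by a multiple of $\log n$. To prove that these examples are extremal, we show that leakage limits the depth of a notch; see Lemma A1.

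## 5. An application to bandwidth selection

To isolate the effect of estimating the dependence, we treat $D$ as known. Put $\hat h=H_n(\hat\alpha,\hat c)$, defined arbitrarily if $\hat\alpha\notin(0,1)$.

**Corollary 1.** *Fix $\alpha$, $C$ and $\beta>0$, and let Assumption 2 hold with $\lambda\ge\frac15$. Then $\hat h/h_{\rm opt}\to1$ in probability for every process satisfying Assumption 1 with $r(k)=O(k^{-\beta})$ if and only if $\beta>\lambda(\frac12-\alpha)$.*

For the square-root rule the condition is $2\alpha+4\beta>1$. In Theorem 2(ii) with $\alpha'<1$, the selected bandwidth has order $n^{-\alpha'/(4+\alpha')}$. For $\lambda\ge\frac12$ its exponent can therefore be arbitrarily close to the short-memory value $-\frac15$. Theorem 3 shows that local Whittle estimation always gives the correct exponent for Gaussian errors, in the sense that $\log H_n(\tilde\alpha,\tilde c)/\log h_{\rm opt}\to1$ in probability.

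Next consider the residuals $\hat\varepsilon_t=x_t-\hat g_h\{(t-\frac12)/n\}$ from (1).

**Proposition 1.** *Let $\lambda\ge\frac12$, let $K$ be as in §2·1, let $g$ have bounded variation, and let $h$ be nonrandom with $n^{-\alpha/(2+\alpha)}\le h\le\frac12$. Compute the periodogram from the residuals, and raise any ordinate below $n^{-2}$ to that value. Then Theorem 1, Theorem 2 with $\alpha'<1$, and Corollary 1 remain true. The truncation is unnecessary if the errors have a spectral density bounded away from zero, as they do in all our counterexamples.*

Bandwidths of the order of $h_{\rm opt}$ are included. Thus Proposition 1 of Ray & Tsay (1997) requires a further hypothesis, even for Gaussian errors. The ARFIMA models in their simulations have $r(k)=O(k^{-1})$ and satisfy our covariance conditions. We have not analysed the iteration by which they update $h$.

## Appendix

### *Proofs*

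Throughout, $n$ is large. The letter $A$ denotes positive constants and $\eta$ small positive exponents. Both may change between occurrences but do not depend on $n$, $j$, $k$ or $N$. Put

$$\Omega=\omega_M,\quad j_0=M^{3/4},\quad m_j=E(I_j),\quad q_j=m_j/f_0(\omega_j),\quad \xi_j=\log(I_j/m_j)+\gamma_*.$$

Least squares gives

$$\hat\alpha-\alpha=M^{-1}\sum_{j=1}^Ma_j(\log q_j+\xi_j),\qquad \log(\hat c/c)={\rm ave}(\log q_j+\xi_j)-(\hat\alpha-\alpha)\,{\rm ave}(\log\omega_j),\tag{A1}$$

with averages over $L<j\le M$. Here $\sum a_j=0$ and $|a_j|\le A\log(eM/j)$. Also $a_j=1+\log(j/M)+o(1)$ uniformly for $j\ge\delta M$, for each $\delta>0$.

For $S\subset\{1,\dots,M\}$ let $\mu(S)=M^{-1}\sum_{j\in S}\log(eM/j)$. Call $S$ *thin* if it has $O(Mn^{-\eta})$ elements. In that case $\mu(S)=O(n^{-\eta/2})$, by the Cauchy–Schwarz inequality. Since $\log(eM/j)=1+\int_j^MdJ/J$, for $\theta>0$ we have

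$$\#\{j\in S:j\le J\}\le xM(J/M)^\theta\ \ (1\le J\le M)\quad\Longrightarrow\quad\mu(S)\le(1+1/\theta)x.\tag{A2}$$

Let $\Phi_N(x)=\sin^2(Nx/2)/\{2\pi N\sin^2(x/2)\}$ be the Fejér kernel. If a spectral density $f$ exists, then $m_j=(\Phi_n*f)(\omega_j)$. For $|x|\le\pi+1$ we have $\Phi_N(x)\le A/(Nx^2)$. The substitution $\theta=\omega u$ therefore gives, for $0<\omega\le1$ and $0<\delta\le\frac12$,

$$\int_{|\theta-\omega|>\delta\omega,\ |\theta|\le\pi}\Phi_N(\omega-\theta)\{f_0(\theta)+f_0(\omega)\}\,d\theta\le\frac{Af_0(\omega)}{\delta N\omega}.\tag{A3}$$

Taking $\delta=(N\omega)^{-1/2}$ shows that

$$(\Phi_N*f_0)(\omega)=f_0(\omega)[1+O\{(N\omega)^{-1/2}\}]\quad(N\omega\ge4).\tag{A4}$$

The autocovariances of $f_0$ are $\gamma_0(k)=Ck^{-\alpha}+O(k^{-2})$, by (3) and integration by parts over $(\pi,\infty)$. Write $\zeta=\gamma-\gamma_0$. Then

$$q_j=1+O(j^{-1/2})+\frac{1}{2\pi f_0(\omega_j)}\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\zeta(k)\cos k\omega_j.\tag{A5}$$

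Finally, let real numbers $d_k$ be indexed by at most $n$ consecutive integers. Parseval's identity over the Fourier frequencies and Markov's inequality give, for $1\le J\le M$ and $\delta>0$,

$$\#\Big\{j\le J:\Big|\sum_kd_k\cos k\omega_j\Big|>\delta f_0(\omega_j)\Big\}\le A\delta^{-2}J(n/J)^{2\alpha-1}\sum_kd_k^2.\tag{A6}$$

This applies to (A5) because $\zeta$ is even.

**Lemma A1.** *Under Assumption 1, for $1\le N\le n$,*

$$m_j\ge\frac N{2n}\,p_j(N),\qquad p_j(N)=\frac1{2\pi}\sum_{|k|<N}\Big(1-\frac{|k|}N\Big)\{\gamma(k)-\gamma(n+k)\}\cos k\omega_j.$$

*Moreover, $|\log q_j|\le A\log n$ for $1\le j\le M$.*

*Proof.* Since $e^{in\omega_j}=1$,

$$\sum_{t=1}^N(\varepsilon_{n+t}-\varepsilon_t)e^{it\omega_j}=\sum_{t=N+1}^{n+N}\varepsilon_te^{it\omega_j}-\sum_{t=1}^n\varepsilon_te^{it\omega_j}.$$

The left side has mean square $4\pi Np_j(N)$. Each sum on the right has mean square $2\pi nm_j$, which proves the inequality. Taking $N=1$ gives $m_j\ge1/(An)$, while (2) gives $m_j\le An^{1-\alpha}$. □

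Thin sets, such as $\{j\le j_0\}$, therefore contribute $O(n^{-\eta})$ to

$$\Delta_n=\int|\log q_j|\,d\mu(j).$$

**Lemma A2.** *Let Assumptions 1 and 2 hold. Fix $\delta>0$, and let $x_n$ be the proportion of $j\le M$ with $q_j<\delta$. For nonrandom weights with $|d_j|\le A\log(eM/j)$,*

$$E\Big(M^{-1}\sum d_j\xi_j\Big)^2\le A(x_n^{1/2}+M^{-\alpha/4}).$$

*Proof.* The ratio $I_j/m_j$ is distributed as $\theta Z_1^2+(1-\theta)Z_2^2$, where $\frac12\le\theta\le1$ and $Z_1,Z_2$ are independent standard normal variables. Hence

$$E(\xi_j^2)\le A,\qquad{\rm pr}(I_j<xm_j)\le Ax^{1/2}.\tag{A7}$$

In the second moments of the $w_j$, collect the terms at each lag and bound the resulting geometric sum. This gives

$$|E(w_j\bar w_k)|\le\frac{An^{1-\alpha}}{|j-k|}\quad(j\ne k),\qquad|E(w_jw_k)|\le\frac{An^{1-\alpha}}{j+k}.\tag{A8}$$

Suppose that $q_j,q_k\ge\delta$ and that $j$, $k$ and $|j-k|$ all exceed $M^{1-\alpha/2}$. Then $m_j,m_k\ge(n/M)^{1-\alpha}/A$. The covariance matrix of the real and imaginary parts of $w_j/m_j^{1/2}$ and $w_k/m_k^{1/2}$ is thus within $O(M^{-\alpha/2})$ of half the identity. Differentiating the normal density shows that $E(\xi_j\xi_k)$ is a smooth function of this matrix near that point, where it vanishes. So $E(\xi_j\xi_k)=O(M^{-\alpha/2})$.

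The other pairs form a proportion $O(x_n+M^{-\alpha/2})$. Apply (A7) and the Cauchy–Schwarz inequality to them. □

*Proof of Theorem* 1(i). By (A1) and Lemma A2 it suffices to show that $\Delta_n\to0$. We have $\zeta(k)=o\{k^{-\alpha}\rho(k)\}$.

First let $\alpha\ge\frac12$, and put $k_0=n^{(1-\lambda)/2}$. There are positive $z_n\to0$ such that $|\zeta(k)|\le z_n\rho(n)k^{-\alpha}$ for $k\ge k_0$. Lags below $k_0$ contribute $O\{(k_0\Omega)^{1-\alpha}\}=o(1)$ to (A5).

If $\alpha=\frac12$, the remaining lags satisfy $\sum\zeta(k)^2\le Az_n^2/\log n$. If $\alpha>\frac12$, fix $J\le M$ and put

$$T=(n/J)\{z_n^{1/2}\rho(n)\}^{-1/(1-\alpha)}.$$

For $j\le J$, lags in $[k_0,T]$ contribute at most $Az_n^{1/2}$ to (A5). The longer lags satisfy

$$(n/J)^{2\alpha-1}\sum_{k>T}\zeta(k)^2\le Az_n^2\rho(n)^{1/(1-\alpha)}=Az_n^2/\log n.$$

In both cases (A6) and (A2) give, for each fixed $\delta>0$,

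$$\mu\{j>j_0:|q_j-1|>\delta\}=o(1/\log n).$$

Lemma A1 now yields $\Delta_n\to0$.

Next let $\alpha<\frac12$, and put $\kappa=(1-\lambda)(1-2\alpha)$, so that $\zeta(k)^2=o(k^{\kappa-1})$. By (A6), and (A2) with $\theta=2\alpha$,

$$\mu\Big\{j:\Big|\sum d_k\cos k\omega_j\Big|>\delta f_0(\omega_j)\Big\}\le A\delta^{-2}n^{-\kappa}\sum d_k^2.\tag{A9}$$

Applied to (A5), this shows that $\mu\{|q_j-1|>\delta\}\to0$ for each $\delta>0$. It also gives $\mu\{j>j_0:q_j>e^y\}\le Ae^{-2y}$ for $y\ge3$.

For the lower tail, take $j>j_0$ and $nM^{-1/2}\le N\le n/2$. In $p_j(N)$ write

$$\gamma(k)-\gamma(n+k)=\gamma_0(k)-C(n+k)^{-\alpha}+\{\zeta(k)-C(n+k)^{-\alpha}r(n+k)\}.$$

By (A4) the first term contributes $f_0(\omega_j)\{1+o(1)\}$, uniformly. By summation by parts the second contributes $O(n^{-\alpha}/\omega_j)=O\{j^{-\alpha}f_0(\omega_j)\}$. The squares of the third sum to $O(N^\kappa+Nn^{\kappa-1})=O(N^\kappa)$. Hence (A9) gives

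$$\mu\{j>j_0:p_j(N)<\tfrac12f_0(\omega_j)\}\le A(N/n)^\kappa.$$

Apply Lemma A1 with $N=\lceil4ne^{-y}\rceil$ to obtain

$$\mu\{j>j_0:q_j<e^{-y}\}\le Ae^{-\kappa y}\qquad(3\le y\le\tfrac12\log M).$$

In particular, indices $j>j_0$ with $q_j<M^{-1/2}$ contribute $O(M^{-\kappa/2}\log n)$ to $\Delta_n$. On the other indices $j>j_0$, the two tail bounds make $|\log q_j|$ uniformly integrable. Thus $\Delta_n\to0$. □

**Lemma A3.** *Let Assumptions 1 and 2 hold with $r(k)=O(k^{-\beta})$ and $\beta>\max\{0,\lambda(\frac12-\alpha)\}$. Then $|q_j-1|\le n^{-\eta}$ outside a thin set, and $\hat\alpha-\alpha$ and $\hat c-c$ are $O_p(n^{-\eta})$.*

*Proof.* Lags up to $n/M$ contribute $O(n^{-\eta})$ to (A5). For the others,

$$(n/M)^{2\alpha-1}\sum_{n/M<k<n}\zeta(k)^2\le A\{(n/M)^{-2\beta}+n^{-2\beta}M^{1-2\alpha}\}\log n=O(n^{-\eta}),$$

where we have assumed without loss that $\beta\le1$. Apply (A6) with $J=M$ and $\delta$ a sufficiently small negative power of $n$. This proves the first assertion, and so $\Delta_n=O(n^{-\eta})$. The rest follows from (A1) and Lemma A2. □

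*Proof of Theorem* 1(ii). The case $\alpha<\frac12$ follows from Theorem 2(i), proved below. Let $\alpha\ge\frac12$, and put

$$Q=[\tfrac14\lambda\log n],\qquad\eta_0=\tfrac12\min\{\lambda,(1-\alpha)(1-\lambda)\},\qquad B_n=[\tfrac34\Omega,\ \tfrac34\Omega+\Omega/(4Q)].$$

We divide $B_n$ into signed cells. If $\alpha>\frac12$, there is one group consisting of one cell, with sign $-1$.

If $\alpha=\frac12$, divide $B_n$ into $Q$ equal groups, and group $s$ into $2^s$ equal cells. In each group use the initial terms of the Rudin–Shapiro sequence as signs. This is a sequence $e_m=\pm1$ with $|\sum_{m=0}^{N-1}e_me^{im\theta}|\le5N^{1/2}$ for all $N$ and $\theta$ (Rudin, 1959). Reverse all signs in a group if necessary, so that at least half are negative. Every cell has length at least $\Omega n^{-\lambda/4}\ge1/n$.

Let $\chi$ be smooth and supported in $(0,1)$, with $0\le\chi\le1$ and $\chi=1$ on $[\frac18,\frac78]$. On a cell $[x,x+\ell]$ with sign $\pm1$, set

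$$P_n(\omega)=\pm(1-n^{-\eta_0})f_0(\omega)\chi\{(\omega-x)/\ell\}.$$

Extend $P_n$ evenly, and let it vanish elsewhere.

Consider a group of $N$ cells of length $\ell$ starting at $x$. Its contribution to $\int P_n(\omega)e^{ik\omega}d\omega$ has modulus at most

$$\ell\,\Big|\int_0^1\chi(y)e^{ik\ell y}Y(y)\,dy\Big|,\qquad Y(y)=\sum_{m=0}^{N-1}e_me^{ik\ell m}f_0\{x+(m+y)\ell\}.$$

Summation by parts gives $|Y|+|Y'|\le AN^{1/2}\Omega^{\alpha-1}$. After an integration by parts, the contribution is at most

$$Ak^{-\alpha}N^{1/2}(\ell/\Omega)^{1-\alpha}\min\{(k\ell)^\alpha,(k\ell)^{\alpha-1}\}.$$

In both constructions $N^{1/2}(\ell/\Omega)^{1-\alpha}\le A\rho(n)$. The cell lengths form a geometric progression, so the minima have a bounded sum over groups. For $k>n^2$ that sum is $O(k^{(\alpha-1)/2})$, while for $2\le k\le n^2$ we have $\rho(n)\le A\rho(k)$. Therefore

$$u_n(k)=\frac{k^\alpha}{\rho(k)}\Big|\int P_n(\omega)e^{ik\omega}d\omega\Big|\le A.$$

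Also $u_n(k)\to0$ when either $n$ or $k$ tends to infinity with the other fixed. We can thus choose increasing sequences $n_l$ and $k_l$ such that $u_{n_l}(k)\le2^{-l}$ outside $[k_l,k_{l+1})$. We may further require that $\Omega$ at $n_{l+1}$ be less than $1/n_l$ times its value at $n_l$.

The density $f=f_0+\sum_lP_{n_l}$ satisfies (2) with $r(k)=O\{\rho(k)\}$. It is at most $2f_0$ and is bounded away from zero.

Take $n=n_l$ and $j>j_0$. The other perturbations vanish on $[\omega_j/2,2\omega_j]$. From (A3) and (A4) we obtain the following.

(a) We have $n^{-\eta_0}/A\le q_j\le3$.

(b) If $\omega_j$ is more than $\Omega/Q$ from $B_n$, then $q_j=1+o(1)$, uniformly.

(c) If $\omega_j$ is in the middle half of a negative cell, then $q_j\le A(n^{-\eta_0}+n^{\lambda/4}/M)\le An^{-\eta_0}$.

The indices not covered by (b) number $O(M/Q)$ and have $\frac12\le a_j\le2$. At least $M/(AQ)$ of them are covered by (c). Hence $M^{-1}\sum a_j\log q_j\le-1/A+o(1)$. Lemma A2 applies with $x_n=O(1/Q)$ and completes the proof. □

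Theorem 2 requires two further lemmas.

**Lemma A4.** *Let $\alpha<\frac12$, $\sigma>0$, $\tau>0$ and $0\le\nu<\sigma(\frac12-\alpha)$. For $l\ge1$, let $W_l\ge0$ be $2\pi$-periodic with mean one, and let the absolute values of its Fourier coefficients sum to $O(2^{\nu l})$. Put*

$$f(\omega)=f_0(\omega)W_l(\tau|\omega|^{-\sigma})\qquad(\pi2^{-l}<|\omega|\le\pi2^{1-l}).$$

*Then $f$ satisfies* (2) *with $r(k)=O(k^{-\beta})$, where $\beta=\{\sigma(\frac12-\alpha)-\nu\}/(1+\sigma)$.*

*Proof.* We use van der Corput's bounds (Zygmund, 1959, Ch. V, §4). An integral of $e^{i\psi}$ over an interval is $O(y^{-1/2})$ if $|\psi''|\ge y$. It is $O(y^{-1})$ if $\psi'$ is monotone and $|\psi'|\ge y$.

Let $x=\pi2^{-l}$ and $|t|\ge\tau$, and consider

$$\int_x^{2x}\omega^{\alpha-1}\exp\{i(t\omega^{-\sigma}\pm k\omega)\}\,d\omega.$$

The first bound shows that this is $O\{x^\alpha(|t|x^{-\sigma})^{-1/2}\}$. If $kx\ge2\sigma|t|x^{-\sigma}$, the second shows that it is $O[x^\alpha\min\{1,(kx)^{-1}\}]$. In all cases, uniformly in $t$, its modulus is at most

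$$Ax^\alpha\min\{x^{\sigma/2},(kx)^{-1/2}\}.$$

Expand each $W_l$ in its Fourier series. The constant terms give $\gamma_0$. The first bound with $k=0$ shows that $f$ is integrable. For $k\ge1$,

$$|\zeta(k)|\le A\sum_{x=\pi2^{-l}}x^{\alpha-\nu}\min\{x^{\sigma/2},(kx)^{-1/2}\}.$$

The terms decrease geometrically on both sides of $x=k^{-1/(1+\sigma)}$, where their order is $k^{-\alpha-\beta}$. □

**Lemma A5.** *Let the $w_j$ come from Gaussian white noise or from a process satisfying Assumption 1. Let $I_j'=|w_j+U_j|^2$, where the $U_j$ are arbitrary random variables. Suppose that $\max_{j\le M}|\log I_j'|=O_p(\log n)$, and that $\max_{j\notin S}|U_j|^2/m_j=O_p(n^{-\eta})$ for nonrandom sets $S$. Then, with the same $\eta$,*

$$\int|\log I_j'-\log I_j|\,d\mu=O_p[\{\mu(S)+n^{-\eta/4}\}\log n].$$

*Proof.* By (A7), Lemma A1 and Markov's inequality, $\max_j|\log I_j|=O_p(\log n)$. This is also immediate for white noise. By (A7), the set where $I_j<n^{-\eta/2}m_j$ has expected measure $O(n^{-\eta/4})$. Outside this set and $S$, we have $\max|U_j/w_j|=O_p(n^{-\eta/4})$. □

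*Proof of Theorem* 2(i). Put $\sigma=\lambda/(1-\lambda)$ and $\phi(\omega)=\tau\omega^{-\sigma}$. Since $\Omega^{-1-\sigma}/n$ has a positive limit, for any $y>0$ we can choose $\tau$ so that $|\phi'(\Omega)|/n\to y^{-1-\sigma}$.

Let $W(\theta)=\sum_mc_me^{im\theta}$ be strictly positive, with $c_0=1$ and $\sum|c_m|<\infty$. Take $f(\omega)=f_0(\omega)W\{\phi(|\omega|)\}$. Lemma A4 with $\nu=0$ gives $r(k)=O\{\rho(k)\}$. By (A4), $\log q_j$ is bounded for $j>j_0$, so Lemma A2 applies. Define

$$W^{(s)}(\theta)=\int_{-\infty}^\infty\frac{1-\cos u}{\pi u^2}\,W(\theta-su)\,du=\sum_m(1-|m|s)_+c_me^{im\theta}.$$

Fix $\delta>0$ and put $s_j=(yj/M)^{-1-\sigma}$. Uniformly for $j\ge\delta M$ and bounded $u$,

$$\phi(\omega_j+u/n)=\phi(\omega_j)-s_ju+o(1),\qquad n^{-1}\Phi_n(u/n)\to\frac{1-\cos u}{\pi u^2}.$$

By (A3), the range $|u|>V$ contributes $O(1/V)$ to $q_j$. Hence $q_j=W^{(s_j)}\{\phi(\omega_j)\}+o(1)$, uniformly for $j\ge\delta M$.

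On this range the second derivative of $\phi(\omega_j)$ with respect to $j$ has exact order $1/M$. Van der Corput's bound for sums (Zygmund, 1959, Ch. V, §4) then gives $\sum e^{im\phi(\omega_j)}=O(M^{1/2})$ over any subinterval, for each integer $m\ne0$. By Weyl's criterion, the pairs $(j/M,\ \phi(\omega_j)\bmod2\pi)$ are asymptotically uniformly distributed. Letting $\delta\to0$ in (A1), we find that, in probability,

$$\hat\alpha-\alpha\to\int_0^1(1+\log u)G(yu)\,du,\qquad G(x)=\frac1{2\pi}\int_0^{2\pi}\log W^{(x^{-1-\sigma})}(\theta)\,d\theta.\tag{A10}$$

For example (4), $y=2\pi$, and $G$ is nonincreasing and nonconstant on $(0,y)$. Since $1+\log u$ is increasing with integral zero, the limit is negative.

For the theorem, take the Poisson kernel $c_m=z^{|m|}$ with $0\le z<1$. Denote the two quantities in (A10) by $B(z,y)$ and $G_z$. The finite sum defining $W^{(s)}$ extends them to $z=1$.

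For fixed $y$, the functions $W^{(s)}$ involved are trigonometric polynomials of bounded degree with constant term one. The mean of $\log|P|$ over the circle is continuous in the coefficients of a nonzero polynomial $P$ of bounded degree (Boyd, 1998). Thus $G_1$ is continuous and $B(z,y)$ is continuous for $0\le z\le1$. Clearly $B(0,y)=0$.

When $z=1$, Poisson summation gives

$$W^{(s)}(\theta)=\sum_{l=-\infty}^\infty\frac{4s\sin^2\{(\theta+2\pi l)/(2s)\}}{(\theta+2\pi l)^2}\le\frac s{\sin^2(\theta/2)}.$$

Hence $G_1(x)\le\log4-(1+\sigma)\log x$. The function

$$F(y)=y^{-1}\int_0^y\log(y/x)G_1(x)\,dx$$

therefore satisfies $F(y)\le A-(1+\sigma)\log y$. Differentiation gives $yF'(y)=B(1,y)$. It follows that

$$\inf_yB(1,y)\le-(1+\sigma)=-1/(1-\lambda).$$

Choose $y$ with $B(1,y)<\alpha'-\alpha$. By continuity, $B(z,y)=\alpha'-\alpha$ for some $z\in(0,1)$. □

*Proof of Theorem* 2(ii). Choose $0<\sigma<1$ with

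$$(1-\lambda)(\alpha'-\alpha+6\sigma)<\lambda,\tag{A11}$$

and put $\nu=\frac12\sigma(\frac12-\alpha)$. Let $f_2$ be the density of Lemma A4 with $\tau=1$ and

$$W_l(\theta)=2\pi2^{\nu l}(1-2^{\nu l}|\theta|)_+\qquad(|\theta|\le\pi).$$

The Fourier coefficients of $W_l$ are nonnegative and sum to $2\pi2^{\nu l}$, so the lemma applies. Let $f_1(\omega)=c'|\omega|^{\alpha'-1}$, whose autocovariances are $O(k^{-\alpha'})$.

Take the errors to be the sum of independent Gaussian processes with densities $f_1$ and $f_2$. They satisfy (2) with a polynomially decreasing $r$. In this proof, let $w_j$ and $U_j$ be the Fourier transforms of the first and second components.

For $x=\pi2^{-l}$, the support of $f_2$ in $(x,2x]$ consists of $O(x^{-\sigma})$ intervals, each of length $O(x^{1+\sigma+\nu})$. The integral of $f_2$ over $(x,2x]$ is therefore $O(x^\alpha)$. The intervals that meet $[\Omega^{1+\sigma}/2,2\Omega]$ number $O(\Omega^{-2\sigma})$ and have total length $O(\Omega^{1+\nu})$.

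Let $S$ consist of the $j$ for which $j\le j_0$, or $\omega_j<\Omega^{1+\sigma}$, or $\omega_j$ is within $\Omega^{1+3\sigma}$ of the support of $f_2$. It has

$$O(j_0+M\Omega^\sigma+M\Omega^\nu+\Omega^{-2\sigma})$$

elements and is thin by (A11). For $j\notin S$,

$$E|U_j|^2\le\frac An\Big\{\Omega^{-2-6\sigma}\int_0^{2\Omega}f_2(\theta)\,d\theta+\int_{2\Omega}^\pi\frac{f_2(\theta)}{\theta^2}\,d\theta\Big\}\le\frac{A\Omega^{\alpha-1-6\sigma}}M\le An^{-\eta}\Omega^{\alpha'-1}.$$

On the same indices $E|w_j|^2\ge\Omega^{\alpha'-1}/A$. Gaussian tail bounds give $\max_{j\notin S}|U_j|^2/E|w_j|^2=O_p(n^{-\eta}\log n)$. The sum of the components satisfies Assumption 1, so its log-periodogram is uniformly $O_p(\log n)$.

By Lemma A5, the regression coefficients for the sum differ from those for the first component by $O_p(n^{-\eta})$. The latter estimate $\alpha'-1$ and $\log c'$ with error $O_p(n^{-\eta})$. For $\alpha'<1$ this follows from Lemma A3. For $\alpha'=1$ it holds because the ordinates are independent exponential variables with mean $c'$. □

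*Proof of Theorem* 3. Put $Z_n(u)=\{Mf_0(\Omega)\}^{-1}\sum_{1\le j\le uM}I_j$. We show that $Z_n(u)\to u^\alpha/\alpha$ in probability for $0\le u\le1$.

Let $\psi$ be smooth, even and compactly supported. Two summations by parts give, for $|k|<n$,

$$\Big|\sum_{j=-\infty}^\infty\psi(j/M)e^{ik\omega_j}\Big|\le AM\{1+\Omega\min(|k|,n-|k|)\}^{-2}.$$

Since $\zeta(k)=o(k^{-\alpha})$, replacing $\gamma$ by $\gamma_0$ changes $\sum_j\psi(j/M)m_j$ by $o\{Mf_0(\Omega)\}$. For either covariance, the term $j=0$ is $O(n^{1-\alpha})=o\{Mf_0(\Omega)\}$. By (A4), therefore,

$$\{Mf_0(\Omega)\}^{-1}\sum_{j\ge1}\psi(j/M)m_j\to\int_0^\infty\psi(u)u^{\alpha-1}du.$$

Approximating indicators by such functions shows that $EZ_n(u)\to u^\alpha/\alpha$. By monotonicity the convergence is uniform on $[0,1]$.

Gaussianity and (A8) give

$${\rm cov}(I_j,I_k)=|E(w_j\bar w_k)|^2+|E(w_jw_k)|^2\le\min\{2m_jm_k,\ An^{2-2\alpha}(j-k)^{-2}\}.$$

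Pairs with $|j-k|>M^{1-\alpha}$ contribute $O(M^{-\alpha})$ to ${\rm var}\,Z_n(u)$. The other pairs contribute $o(1)$, because the increments of $EZ_n$ over intervals of length $O(M^{-\alpha})$ tend uniformly to zero. This proves the convergence of $Z_n$.

It follows that $\int_0^1u^{1-a}dZ_n(u)\to1/(1-a+\alpha)$ in probability for $0\le a\le1$. Hence

$$R(a)-\log\{Mf_0(\Omega)\}\to1-a-\log(1-a+\alpha).$$

The limit is uniquely minimised at $\alpha$, and $R$ is convex, so $\tilde\alpha\to\alpha$ in probability. Also

$$\tilde c=c\,\Omega^{\alpha-\tilde\alpha}\int_0^1u^{1-\tilde\alpha}dZ_n(u),$$

which gives $\log\tilde c=o_p(\log n)$.

For residuals, Parseval's identity shows that the squared changes in the $w_j$ sum to $o_p(n\Omega^\alpha)=o_p\{Mf_0(\Omega)\}$. The limit of $Z_n$ is therefore unchanged. □

*Proof of Corollary* 1. Sufficiency follows from Lemma A3. If $0<\beta\le\lambda(\frac12-\alpha)$, use the process constructed for Theorem 2(i), with $0<\alpha'<\alpha$. By (A1),

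$$\log\hat c=-(1-\lambda)(\alpha-\alpha')\log n+o_p(\log n).$$

Hence, in probability,

$$-\frac{\log\hat h}{\log n}\to\frac{\alpha-\lambda(\alpha-\alpha')}{4+\alpha'}.$$

This equals $\alpha/(4+\alpha)$ only if $\lambda=\alpha/(4+\alpha)$, which is less than $\frac15$. □

*Proof of Proposition* 1. Let $u_t=\hat\varepsilon_t-\varepsilon_t$, with Fourier transform $U_j$, and let $V=\sum|u_{t+1}-u_t|$. The part of $\hat g_h$ due to $g$ has bounded variation, uniformly in $n$ and $h$, because $K$ is a probability density.

The derivative of the part due to the errors is a linear combination of $O(nh)$ consecutive errors, with coefficients $O(n^{-1}h^{-2})$. Its variance is $O\{h^{-2}(nh)^{-\alpha}\}=O(1)$. Hence $E(V)=O(1)$. Summation by parts gives

$$|U_j|\le AVn^{1/2}/j\le AVM/j.$$

In each case of the proposition there is an $\eta_1>0$ such that $m_j\ge n^{3\eta_1}$ outside a set $S_0$ with the following properties.

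(a) For Theorem 1(i), $\mu(S_0)=o(1/\log n)$, by Markov's inequality and $\Delta_n\to0$.

(b) In the other cases $S_0$ is thin, by Lemma A3 and the lower bounds in the constructions. For Theorem 1(ii) with $\alpha\ge\frac12$, this holds along $n_l$.

Apply Lemma A5 with $S=S_0\cup\{j\le Mn^{-\eta_1}\}$. Truncation amounts to changing $U_j$ by at most $1/n$, and it ensures that $\max_j|\log I_j'|=O_p(\log n)$. The slope changes by $o_p(1)$ in case (a). Both regression coefficients change by $O_p(n^{-\eta})$ in case (b). This proves the assertions with truncation.

Finally, the weights that (1) gives to $x_1$, summed over all design points, tend to $\frac12$. Thus the coefficient of $\varepsilon_1$ in $\sum_t\hat\varepsilon_te^{it\omega_j}$ has modulus at least $\frac13$. If the spectral density is bounded away from zero, the real or the imaginary part of $w_j+U_j$ is consequently normal with variance at least $1/(An)$. Then

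$${\rm pr}\Big(\min_{j\le M}|w_j+U_j|<n^{-2}\Big)\le AMn^{-3/2}\to0,$$

and Lemma A5 applies without truncation. □
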